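# Causal inference for interfering units without ignorability: a Gaussian spatial random effect in treatment as a latent instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects of treatment allocation programs are usually identified by assuming that interference stays within clusters and that all confounders are measured. We show that both assumptions can be dropped when units lie in the plane and their binary treatments follow a threshold model with an isotropic Gaussian spatial random effect. Bounded outcomes may depend in an arbitrary way on independent unit-level unobservables that drive selection, on finitely many unmeasured Gaussian spatial confounders, and on other units, provided the influence of distant units vanishes uniformly. The key condition is that, at long range, the covariance of the random effect is not a linear combination of its isotropic cross-covariances with the confounders. For Poisson locations, we prove that the average potential outcome under every allocation program is then identified. The link, the covariances and the interference structure are all unknown, and no instrument is observed. The result also holds on jittered lattices if covariances are analytic away from the origin and interference has finite range. If the list of confounders is not redundant, incentive programs under which units keep selecting their own treatment are identified too. The key condition is sharp for a family of Matérn coregionalization models, and the theorem fails on the line. For Poisson locations and a known bound on the range of interference, we give an estimator that is consistent in an iterated limit. No polynomial rate holds uniformly over the model.

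## 1 Introduction

Observational studies of interfering units commonly rely on two assumptions. *Partial interference* divides the population into clusters that do not affect one another (Sobel, 2006; Hudgens and Halloran, 2008). *Ignorability* makes the treatments independent of the potential outcomes given measured covariates (Tchetgen Tchetgen and VanderWeele, 2012). Under these assumptions, Papadogeorgou, Mealli and Zigler (2019), henceforth PMZ, introduced estimands for realistic allocation programs, in which adoption depends on covariates and may be correlated through a spatial random effect. Later work has improved estimation while keeping both assumptions (Lee, Zeng and Hudgens, 2022; Sengupta, Imai and Papadogeorgou, 2025).

Both assumptions are doubtful in the study that motivated PMZ, on emission controls at power plants. Pollution crosses cluster boundaries, and PMZ name the relaxation of partial interference as a topic for further research. Moreover, companies choose whether to install the controls. Their choice reflects unrecorded regional conditions, which gives *spatial confounding*. It also reflects private knowledge of each plant, including how well a control would work there, which gives *self-selection*.

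Existing identification results for unmeasured spatial confounding follow one of three routes. The first specifies a parametric joint model (Schnell and Papadogeorgou, 2020; Papadogeorgou and Samanta, 2023; Tang, Li and Li, 2026). The second uses an observed instrument or negative controls (Giffin et al., 2021; Egami and Tchetgen Tchetgen, 2024). The third designates some part of the variation in treatment, usually its fine-scale part, as unconfounded (Gilbert et al., 2021; Guan et al., 2023; Woodward, Tec and Dominici, 2024; Huang, 2026). In the same spirit, Khot et al. (2025) allow interference and a nonparametric outcome model, but exclude unmeasured confounders that act at a single site. Self-selection is exactly such a confounder. When it is combined with spatial confounding, there may be no unconfounded scale.

We show that the spatial random effect can itself provide identification. PMZ proposed it as a realistic feature of a counterfactual allocation, and we use it to describe the observed one. We require only that its covariance have a long-range part that the confounders do not account for. The analyst need not know which part this is, and the confounders may be smoother, rougher, longer-ranged or shorter-ranged than the random effect. In the Gaussian, isotropic model of §2, with vanishing interference and suitably random locations, this identifies the direct, indirect and population-level estimands of PMZ without a model for the outcome.

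The argument has three steps. First, reweighting by the treatments of distant units shifts the latent fields near a given unit. Second, in the plane some reweighting forces any prescribed local treatment pattern while leaving the confounders unchanged. Third, although we do not know which reweighting this is, it is an approximate saddle point of a zero-sum game with identified payoffs. The value of the game is the average potential outcome.

Several ingredients have precedents. The payoffs are built from the bounds of Manski (1990). Driving propensities to zero or one is identification at infinity (Chamberlain, 1986; Heckman, 1990). Woodward et al. (2024) view part of an exposure's spatial variation as an instrument, and Egami and Tchetgen Tchetgen (2024) use other units' variables as proxies. Our comparison of a reweighting with its composition with a second one resembles the selection rule of Goldenshluger and Lepski (2011).

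We define the model and estimands in §2 and incentive programs in §3. Identification is studied in §4 and estimation in §5. Limitations are discussed in §6, and proofs are in the appendices.

## 2 Estimands under spatial interference

The unit locations form a simple, stationary, ergodic point process $\mathcal X$ on $\mathbb R^2$ with finite positive intensity. Expectations refer to a typical unit placed at the origin, that is, to the Palm distribution. We label the locations $x_0=0,x_1,x_2,\dots$ by distance from the origin, breaking ties by angle. A treatment allocation is a binary sequence $\mathbf a=(a_0,a_1,\dots)$. The closed disc of radius $R$ about the origin is $B_R$.

***2.1 The observed treatment allocation.*** Let $(V,U)$ be a centered stationary Gaussian field, independent of $\mathcal X$, whose covariances and cross-covariances are continuous and tend to zero at infinity. The scalar field $V$ has variance one and is the random effect in treatment. The field $U=(U_1,\dots,U_q)$, with $q\ge0$, collects the spatial confounders. Neither field is observed. We assume that

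$$C_0(z)=\mathrm{Cov}\{V(0),V(z)\},\qquad C_k(z)=\mathrm{Cov}\{U_k(0),V(z)\},\quad k=1,\dots,q,$$

depend only on $|z|$.

Each unit also has unobserved characteristics $\varepsilon_j$ of any dimension and distribution. These are i.i.d. and independent of $(\mathcal X,V,U)$. They determine a threshold $T_j=T(\varepsilon_j)$, whose distribution function $\sigma$ is continuous and strictly increasing on $\mathbb R$. Treatments and measured covariates are

$$A_j=I\{T_j\le V(x_j)\},\qquad L_j=\ell\{U(x_j),\varepsilon_j\}. \tag{2.1}$$

For example, consider the model $\operatorname{logit}P(A_j=1\mid L_j,\theta)=\xi+\delta^TL_j+\theta(x_j)$, with i.i.d. covariates and a Gaussian field $\theta$ of variance $\tau^2$. It corresponds to $V=\theta/\tau$ and $T_j=(\text{logistic error}-\xi-\delta^TL_j)/\tau$.

***2.2 Potential outcomes.*** The potential outcomes of unit $i$ are

$$Y_i(\mathbf a)=g\Big(\big\{(x_j-x_i,\ a_j,\ U(x_j),\ \varepsilon_j)\big\}_{j\ge0},\ \zeta_i\Big)\in[0,1]. \tag{2.2}$$

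Here $g$ is any measurable function of a locally finite marked configuration and a noise variable, and the $\zeta_i$ are i.i.d. and independent of everything else. Thus a unit's outcome and its treatment effects may depend on its own threshold and on those of its neighbors. Ignorability can fail even after conditioning on $V$ and $U$.

Let $\bar g$ be $g$ with the noise integrated out. Let $\eta(R)$ be the supremum of the difference between the values of $\bar g$ at two configurations that agree in $B_R$. Interference has *range at most $R$* if $\eta(R)=0$.

We observe the locations and $(A_j,L_j,Y_j)$, where $Y_j=Y_j(\mathbf A)$. The Gaussian field is mixing, so the observed process is ergodic and a single realization determines its law. A quantity is *identified* under given assumptions if it takes the same value in any two models that satisfy them and have the same observed law. The two models may differ in $q$, the covariances, $\sigma$, $\ell$, $g$ and the law of $\varepsilon_j$.

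***2.3 Average potential outcome, direct and indirect effects.*** An *allocation program* $\pi$ draws an allocation $\mathbf A^*$ from a specified distribution $\pi(\cdot\mid\mathcal X,\mathbf L)$, using external randomization. Its average potential outcome is

$$\overline Y(\pi)=E\{Y_0(\mathbf A^*)\}. \tag{2.3}$$

Let $P_{\alpha,L}$ be a covariate-dependent allocation with average propensity $\alpha$, as in PMZ. Taking $\pi=P_{\alpha,L}(\cdot\mid A_0^*=a)$ gives the counterpart $\overline Y(a;\alpha)$ of their average potential outcome. Direct and indirect effects are

$$DE(\alpha)=\overline Y(1;\alpha)-\overline Y(0;\alpha),\qquad IE(\alpha_1,\alpha_2)=\overline Y(0;\alpha_2)-\overline Y(0;\alpha_1).$$

Their population-level estimand $\int\overline Y(a;\alpha)\,dF_\alpha(\alpha)$ also has the form (2.3).

## 3 Population-level incentive programs

A regulator who offers an incentive does not draw treatments at random. The units that respond are those that were closest to adopting already. Under self-selection, an incentive and a lottery with the same treatment probabilities can therefore have different effects, as emphasized by Heckman and Vytlacil (2005) in the absence of interference.

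Define the *resistance* of unit $j$ as $D_j=T_j-V(x_j)$, so that $A_j=I(D_j\le0)$. An *incentive program* draws $\mathbf A^*$ from a specified distribution $\pi(\cdot\mid\mathcal X,\mathbf L,\mathbf D)$, and its value is again (2.3). A uniform subsidy is $A_j^*=I(D_j\le c)$. A penalty that grows with plant size, of the kind raised in the discussion of PMZ, is $A_j^*=I\{D_j\le c(L_j)\}$. A regional quota filled by the least resistant units is a third example.

## 4 Identifying the average potential outcome

We make three assumptions.

**Assumption 1.** *Vanishing interference. $\eta(R)\to0$ as $R\to\infty$.*

No rate is required. The assumption covers any unknown finite range. It also covers infinite-range outcomes such as $\sum_{r\ge1} 2^{-r}g_r$, where $g_r\in[0,1]$ depends on the units within distance $r$.

**Assumption 2.** *Unexplained long-range dependence. There are no constants $c_1,\dots,c_q$ for which $C_0-\sum_kc_kC_k$ has bounded support.*

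Without spatial confounders, this says that $C_0$ has unbounded support. Suppose instead that $V=\theta+U$ for a single confounder $U$ independent of $\theta$. Then it says that the covariance of $\theta$ is not, beyond some distance, an exact multiple of the covariance of $U$.

Write $S=\mathcal X\cap B_R$. For $G\subset\mathbb R^{2m}$, let $\Lambda_{S,m}(G)$ be the conditional expectation, given $S$, of the number of $m$-tuples of distinct locations outside $B_R$ that belong to $G$.

**Assumption 3.** *Random locations. One of the following holds.*

*(a) $\mathcal X$ is a Poisson process.*

*(b) For all $R$ and $m$, almost surely $\Lambda_{S,m}$ is not concentrated on a Lebesgue null set. In addition, interference has finite range, and $C_0,\dots,C_q$ are real analytic away from the origin.*

The locations in (b) can be a randomly shifted lattice whose sites receive i.i.d. bounded displacements with a density, however small. Units therefore need never be close together. Matérn, powered exponential and Cauchy covariances have the required analyticity.

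**Theorem 1.** *In the model of §2, under Assumptions 1–3, $E\{Y_0(\mathbf a)\mid\mathcal X,\mathbf L\}$ is identified for every $\mathbf a$, and $\overline Y(\pi)$ is identified for every allocation program $\pi$.*

***4.1 An identification formula.*** Fix $R$ and condition on $S$. A *tilt* is a finitely supported signed measure $\nu=\sum_l\lambda_l\delta_{z_l}$ with all $z_l$ outside $B_R$. Write $\nu V=\sum_l\lambda_lV(z_l)$, and define

$$E_\nu(H)=E\big(He^{\nu V}\mid S\big)\big/E\big(e^{\nu V}\big),$$

with corresponding probability $P_\nu$. Exponential tilting of a Gaussian vector changes only its mean. Hence, under $P_\nu$, the variables $V(x)$ and $U(x)$ are shifted by

$$t_\nu(x)=(C_0*\nu)(x),\qquad u_\nu(x)=\big((C_k*\nu)(x)\big)_{k=1}^q, \tag{4.1}$$

where $(f*\nu)(x)=\sum_l\lambda_lf(x-z_l)$. The $\varepsilon_j$ keep their law and remain independent of the fields.

**Lemma 1.** *Under Assumption 2, for every finite $S\subset B_R$ and every $t\in\mathbb R^S$, there is a tilt with $t_\nu=t$ and $u_\nu=0$ on $S$.*

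One scalar random effect thus supplies a separate instrument for every unit in a neighborhood. The tilts of Lemma 1 depend on the unknown $C_1,\dots,C_q$, but the next result shows that they need not be found.

Call a $[0,1]$-valued function $\varphi(\mathcal X,\mathbf L)$ *local* if it depends only on the units in some disc, and take $B_R$ to contain that disc. Let $Y^R(\mathbf a)$ be the value of $\bar g$ for unit $0$ after the units outside $B_R$ are deleted. Define

$$
\begin{aligned}
\psi(\nu)&=E_\nu\{\varphi\,Y^R(\mathbf a)\},\\
\underline\psi(\nu)&=E_\nu\{\varphi\,Y^R(\mathbf a)\,I(\mathbf A_S=\mathbf a_S)\},\\
\overline\psi(\nu)&=\underline\psi(\nu)+P_\nu(\mathbf A_S\ne\mathbf a_S).
\end{aligned}
$$

Then $0\le\underline\psi\le\psi\le\overline\psi\le1$.

**Theorem 2.** *Let $J(\nu,\kappa)=\underline\psi(\nu)+\overline\psi(\kappa)-\underline\psi(\nu+\kappa)$. In the model of §2, under Assumption 2,*

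$$\psi(0)=\sup_\nu\inf_\kappa J(\nu,\kappa)=\inf_\kappa\sup_\nu J(\nu,\kappa). \tag{4.2}$$

Suppose interference has range at most $R$. Then the left side is $E\{\varphi Y_0(\mathbf a)\mid S\}$, and $Y^R(\mathbf a)$ can be replaced by the observed $Y_0$ in $\underline\psi$. Lemma B.1 shows that, under Assumption 3, $J$ is then determined by the observed law even though $V$ is latent. For infinite range, these statements hold up to a multiple of $\eta(R)$.

***4.2 Identification of incentive programs.*** Incentive programs involve the joint behavior of resistances and potential outcomes. For them we also require that no direction of $U$ be redundant.

**Assumption 4.** *Active confounders. For every nonzero $b\in\mathbb R^q$, there are a number $s$, an allocation $\mathbf a$ and a local $\varphi$ such that adding $sb$ to $U(x_0)$ in (2.1) and (2.2) changes $E\{\varphi Y_0(\mathbf a)\}$.*

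This is vacuous when $q=0$.

**Theorem 3.** *Suppose that a model satisfies Assumptions 1–4. Then every model that satisfies Assumptions 1–3 and has the same observed law gives the same value to every incentive program.*

***4.3 The role of the assumptions.*** If the random effect consists entirely of confounders, the data do not improve on the worst-case bounds.

**Proposition 1.** *Suppose that $V$ is a linear combination of $U_1,\dots,U_q$ and that interference has range at most $R$. By changing only $g$, and without changing the observed law, $E\{Y_0(\mathbf a)\}$ can be given any value between $E\{Y_0I(\mathbf A_S=\mathbf a_S)\}$ and that number plus $P(\mathbf A_S\neq\mathbf a_S)$.*

In a standard family of multivariate spatial models, this is the only way for Assumption 2 to fail.

**Corollary 1.** *Let $V=\beta^TZ$ and $U=BZ$. Suppose that the components of $Z$ are independent Gaussian fields with pairwise distinct Matérn correlation functions, and that no entry of $\beta$ is zero. Then Assumption 2 holds if and only if $V$ is not a linear combination of $U_1,\dots,U_q$.*

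The dimension also matters.

**Proposition 2.** *Consider the same model on $\mathbb R$, with Poisson locations, $C_0(z)=e^{-|z|}$, standard logistic $\sigma$, $q=0$ and interference of range at most $5$. For independent Bernoulli allocation programs with $\alpha_1\ne\alpha_2$, the indirect effect $IE(\alpha_1,\alpha_2)$ is not identified.*

Finally, the argument uses the fact that a binary treatment stops responding once $V$ is large. For a continuous treatment $A=V-T$, the identity

$$\beta A+U+\gamma T=(\beta+c)A+(U-cV)+(\gamma+c)T$$

gives observationally equivalent models with every possible slope. All of them satisfy Assumption 2 if no nontrivial combination of $C_0$ and $C_1$ has bounded support.

## 5 Estimating the average potential outcome

Suppose that $\mathcal X$ is Poisson and that $R$ is a known bound on the range of interference. We estimate $\psi^*=E\{\varphi Y_0(\mathbf a)\}$, where $\varphi$ depends only on the units in $B_R$. The value of a program that uses only local information is a limit of finite sums of such terms; see (B.4).

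***5.1 The estimator.*** Fix a tilt $\nu=\sum_l\lambda_l\delta_{z_l}$ with distinct atoms, and integers $M$ and $N$. Call a unit $i$ in $B_N$ *eligible* if, for each $l$, the disc of radius $1/M$ about $x_i+z_l$ contains exactly $M$ units. Rank the $n_e$ eligible units by the number of treated units in their $l$th disc, and let $r_{il}$ be the midranks. For an observed variable $H_i$, put

$$\widehat w_i=\exp\Big\{\sum_l\lambda_l\,\Phi^{-1}\Big(\frac{r_{il}}{n_e+1}\Big)\Big\},\qquad \widehat E_\nu(H)=\frac{\sum_i\widehat w_iH_i}{\sum_i\widehat w_i}.$$

Here $\Phi$ is the standard normal distribution function and the sums run over eligible units. Neither the link nor any covariance is fitted.

The tilt must be allowed to vary with the local geometry. Fix a countable algebra that generates the Borel sets of configurations $S$. A *rule* $\nu(\cdot)$ assigns a tilt with rational atoms and weights to each cell of a finite partition from this algebra. Enumerate the rules as $\nu_1,\nu_2,\dots$. For a rule, set

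$$\widehat E_{\nu(\cdot)}(H)=\sum_\nu\widehat E_\nu\big[H\,I\{\nu(S)=\nu\}\big].$$

Using $H=\varphi Y_0I(\mathbf A_S=\mathbf a_S)$ and $H=I(\mathbf A_S\ne\mathbf a_S)$, each computed with unit $i$ as the origin, gives a sample version $\widehat J$ of $J$. Define

$$\widehat\psi_{K,M,N}=\max_{k\le K}\ \min_{l\le K}\ \widehat J(\nu_k,\nu_l).$$

***5.2 Asymptotic results.***

**Theorem 4.** *Under Assumptions 2 and 3(a), with interference of range at most $R$,*

$$\lim_{K\to\infty}\lim_{M\to\infty}\lim_{N\to\infty}\widehat\psi_{K,M,N}=\psi^*\quad\text{almost surely}.$$

By a diagonal argument, each model admits sequences $K_N$ and $M_N$ along which the estimator converges in probability. We do not provide a data-driven choice of these sequences. As is usual with identification at infinity (Khan and Tamer, 2010), slow convergence is unavoidable.

**Proposition 3.** *Let $q=0$, let $\sigma$ be standard logistic, and suppose that the observed window contains $n\ge2$ units in expectation. Every estimator of $DE(\alpha)$ has mean absolute error at least $\frac18\exp(-\sqrt{2\log n})$ for some $g$, even if $V$ is observed and there is no interference.*

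## 6 Discussion

Dependence between treatments is usually treated as a complication in the propensity score. In the model studied here it is a source of identification, and it handles spatial confounding, self-selection and unknown interference together. One consequence is that any parametric or Bayesian spatial model satisfying Assumptions 1–3 has identified program effects, and this does not rest on the functional form chosen for the outcome.

The result has clear limits. It uses Gaussianity, isotropy and the single-index form (2.1), and it does not cover exact lattices. Assumption 1 is uniform over configurations, so it excludes outcomes that a sufficiently dense group of units can alter substantially from arbitrarily far away. Assumption 2 is an exclusion restriction and cannot be verified from data, since appending $V$ to $U$ violates it without changing the observed law.

The estimator relies on rare configurations. It shows that estimation from one realization is possible, but a study of a few hundred power plants would need further structure. Finding restrictions on the outcome that give useful rates is the main question left open.

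## Appendices

### A Translates of radial functions

Call $f:\mathbb R^2\to\mathbb R$ *admissible* if it is radial, tends to zero at infinity, and has the form $f(z)=\int e^{i\omega\cdot z}\,\Gamma(d\omega)$ for a finite complex measure $\Gamma$. Admissible functions form a vector space. By the spectral representation of stationary fields, this space contains $C_0,\dots,C_q$. We write $f\sim0$ if $f$ has bounded support. The letter $\mu$ denotes a finitely supported signed measure.

We use two classical facts.

- An entire function that is the quotient of two entire functions of exponential type is of exponential type (Lindelöf; see Koosis, 1988, Chapter III).
- If an entire function on $\mathbb C^2$ is $O(e^{c|\omega|})$ and square integrable on $\mathbb R^2$, its Fourier transform is supported in $B_c$ (Paley–Wiener; see Stein and Weiss, 1971, Chapter III).

**Lemma A.1.** *If $f$ is admissible, $\mu\ne0$ and $f*\mu\sim0$, then $f\sim0$.*

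**Proof.** Write $\mu=\sum_kc_k\delta_{y_k}$, with distinct $y_k$ and nonzero $c_k$. Put $P(\omega)=\sum_kc_ke^{-i\omega\cdot y_k}$ and $e_\vartheta=(\cos\vartheta,\sin\vartheta)$.

We first show that, for each complex $r\ne0$, the function $\vartheta\mapsto P(re_\vartheta)$ is not identically zero. Regard $y_k$ as a complex number and let $w=e^{i\vartheta}$. Then

$$P(re_\vartheta)=\sum_kc_k\exp\{-ir(w\bar y_k+y_k/w)/2\}.$$

If this vanished on $|w|=1$, it would vanish for all $w\ne0$. Let $w\to\infty$ along a ray on which the numbers $\mathrm{Re}(-irw\bar y_k)$ are distinct. One term then dominates the others, which is a contradiction.

In particular, $P$ has finitely many zeros on each circle about the origin. The measure $\Gamma$ is rotation invariant, and it has no atom at $0$ because $f$ tends to zero. So $|\Gamma|$ gives no mass to $\{P=0\}$.

The function $f*\mu$ is the Fourier transform of $P\,\Gamma$ and has bounded support. Hence $P\,\Gamma=Q(\omega)\,d\omega$, with $Q$ entire of exponential type. It follows that $\Gamma$ has the integrable density $\gamma=Q/P$.

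Rotation invariance and analytic continuation give

$$Q(re_\vartheta)P(re_{\vartheta'})=Q(re_{\vartheta'})P(re_\vartheta)\qquad\text{for all }r\in\mathbb C\text{ and all }\vartheta,\vartheta'.$$

So the meromorphic function $\Psi(r)=Q(re_\vartheta)/P(re_\vartheta)$ is the same for all directions in which the denominator is not identically zero. It is even, and $\gamma(\omega)=\Psi(|\omega|)$ almost everywhere. By the first step, it has no pole at any $r\ne0$. A pole at $0$ would have order at least two, contradicting the integrability of $\gamma$ in the plane.

Thus $\Psi$ is entire, and it is of exponential type by Lindelöf's theorem. Since $\Psi$ is even, $\gamma(\omega)=\Psi\{(\omega_1^2+\omega_2^2)^{1/2}\}$ is entire on $\mathbb C^2$, and it is $O(e^{c|\omega|})$ for some $c$. Its convolution with a smooth, compactly supported probability density has the same growth and is square integrable. By the Paley–Wiener theorem, $f$ times the Fourier transform of that density vanishes outside $B_c$. Letting the density concentrate at $0$ shows that $f$ vanishes outside $B_c$. ∎

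**Lemma A.2.** *Let $f_1,\dots,f_p$ be admissible, and suppose that no nontrivial linear combination of them has bounded support. If $\sum_if_i*\mu_i\sim0$, then every $\mu_i$ is zero.*

**Proof.** We adapt Artin's minimal-relation argument for the independence of characters. Suppose that a nontrivial relation exists. Take one with the fewest nonzero $\mu_i$, and assume that $\mu_1\neq0$.

Let $\mu^O$ be the image of $\mu$ under a rotation $O$. The $f_i$ are radial, so $\sum_if_i*\mu_i^O\sim0$ as well. Convolve the first relation with $\mu_1^O$ and the second with $\mu_1$, and subtract. The term in $f_1$ cancels, so minimality gives

$$\mu_i*\mu_1^O=\mu_1*\mu_i^O\quad\text{for all }i.$$

Let $\mathcal S$ be the union of the supports of the $\mu_i$. For all but finitely many $O$, the map $(x,y)\mapsto x+Oy$ is injective on $\mathcal S\times\mathcal S$. For such an $O$, comparing masses gives $\mu_i\{x\}\mu_1\{y\}=\mu_1\{x\}\mu_i\{y\}$ for all $x,y\in\mathcal S$. Hence $\mu_i=c_i\mu_1$ for constants $c_i$, with $c_1=1$. Then $(\sum_ic_if_i)*\mu_1\sim0$, and Lemma A.1 gives the contradiction $\sum_ic_if_i\sim0$. ∎

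**Lemma A.3.** *Let $\mathcal V$ be a finite-dimensional space of admissible functions, and let $\mathcal V_c=\{f\in\mathcal V:f\sim0\}$. For each $x$ in a finite set $S\subset B_R$, let $\lambda_x$ be a linear functional on $\mathcal V$ that vanishes on $\mathcal V_c$. Then some tilt satisfies $(f*\nu)(x)=\lambda_x(f)$ for all $f\in\mathcal V$ and $x\in S$.*

**Proof.** Let $f_1,\dots,f_p$ be a basis of a complement of $\mathcal V_c$. Choose $R'\ge R$ so that $f(x-z)=0$ whenever $f\in\mathcal V_c$, $x\in S$ and $|z|>R'$.

The vectors $(f_i(x-z))_{i\le p,\,x\in S}$ with $|z|>R'$ span $\mathbb R^{p|S|}$. Indeed, a nonzero vector orthogonal to all of them would give a relation excluded by Lemma A.2. So $(\lambda_x(f_i))_{i,x}$ is a finite linear combination of these vectors, and its coefficients define $\nu$. ∎

**Proof of Lemma 1.** Let $\mathcal V$ be the span of $C_0,\dots,C_q$. By Assumption 2, some linear functional $\lambda$ vanishes on $\mathcal V_c$ and on $C_1,\dots,C_q$, and has $\lambda(C_0)=1$. Apply Lemma A.3 with $\lambda_x=t(x)\lambda$. ∎

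### B Proofs of the identification results

**Proof of Theorem 2.** We prove a more general statement. Fix a tilt $\nu_0$, and let

$$J_{\nu_0}(\nu,\kappa)=\underline\psi(\nu_0+\nu)+\overline\psi(\nu_0+\kappa)-\underline\psi(\nu_0+\nu+\kappa).$$

We show that this game has value $\psi(\nu_0)$.

By Lemma 1, choose $\nu^*$ with $u_{\nu^*}=0$ and $t_{\nu^*}(x_j)=2a_j-1$ on $S$. Let $s>0$. By (4.1), adding $s\nu^*$ to a tilt leaves $U$ on $S$ unchanged and moves each $V(x_j)$ toward the treatment $a_j$. The variable $\varphi Y^R(\mathbf a)$ is nonnegative and does not involve $V$. Therefore, for every tilt $\rho$,

$$\psi(\rho+s\nu^*)=\psi(\rho),\qquad \underline\psi(\rho+s\nu^*)\ge\underline\psi(\rho).$$

Also, $d_s=P_{\nu_0+s\nu^*}(\mathbf A_S\ne\mathbf a_S)$ tends to zero as $s\to\infty$.

The first relation gives $\overline\psi(\nu_0+\kappa)\ge\psi(\nu_0+\kappa)\ge\underline\psi(\nu_0+\kappa+s\nu^*)$. Using this in the first line below, and the second relation in the second line, we obtain for all $\nu$ and $\kappa$

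$$
\begin{aligned}
J_{\nu_0}(s\nu^*,\kappa)&\ge\underline\psi(\nu_0+s\nu^*)\ge\psi(\nu_0)-d_s,\\
J_{\nu_0}(\nu,s\nu^*)&\le\overline\psi(\nu_0+s\nu^*)\le\psi(\nu_0)+d_s.
\end{aligned}\tag{B.1}
$$

Hence $\inf_\kappa\sup_\nu J_{\nu_0}\le\psi(\nu_0)\le\sup_\nu\inf_\kappa J_{\nu_0}$. Since $\sup\inf\le\inf\sup$ always holds, the three quantities are equal. ∎

For the rest of this appendix, consider two models that satisfy Assumptions 1–3 and have the same observed law. Primes denote the second model. Put $\epsilon_R=\eta(R)+\eta'(R)$. If $\mathcal X$ is not Poisson, take $R$ large enough that $\epsilon_R=0$.

**Lemma B.1.** *We have $\sigma=\sigma'$ and $C_0=C_0'$. For fixed $\varphi$ and $\mathbf a$, for almost every $S$, and for all tilts $\nu$,*

$$|\underline\psi(\nu)-\underline\psi'(\nu)|\le\epsilon_R,\qquad|\overline\psi(\nu)-\overline\psi'(\nu)|\le\epsilon_R.$$

**Proof.** Let $H$ be either of the observed variables

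$$\varphi Y_0I(\mathbf A_S=\mathbf a_S),\qquad \varphi Y_0I(\mathbf A_S=\mathbf a_S)+I(\mathbf A_S\ne\mathbf a_S).$$

Let $H^R$ be the same variable with $Y^R(\mathbf a)$ in place of $Y_0$. For points $\mathbf z=(z_1,\dots,z_m)$ outside $B_R$, not necessarily distinct, and for $b\in\{0,1\}^m$, put

$$\Pi=\prod_l\sigma\{V(z_l)\}^{b_l}\big[1-\sigma\{V(z_l)\}\big]^{1-b_l},\qquad F_b(\mathbf z)=E(H^R\Pi\mid S),\qquad G_b(\mathbf z)=E(\Pi).$$

Both functions are continuous in $\mathbf z$, because $V$ is continuous in mean square and $\sigma$ is bounded and continuous.

*Step 1: tuples of units.* Suppose that $\mathbf z$ lists distinct units outside $B_R$. Their thresholds are independent of the fields and of $H^R$. Hence

$$P(\mathbf A_{\mathbf z}=b\mid\mathcal X)=G_b(\mathbf z),\qquad \big|E\{H\,I(\mathbf A_{\mathbf z}=b)\mid\mathcal X\}-F_b(\mathbf z)\big|\le\eta(R)\,G_b(\mathbf z).$$

The two conditional expectations given $\mathcal X$ are determined by the observed law. So, for almost every $S$ and all $m$ and $b$,

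$$G_b(\mathbf z)=G_b'(\mathbf z),\qquad|F_b(\mathbf z)-F_b'(\mathbf z)|\le\epsilon_R\,G_b(\mathbf z) \tag{B.2}$$

for $\Lambda_{S,m}$-almost every $\mathbf z$.

*Step 2: all tuples.* Under Assumption 3(a), $\Lambda_{S,m}$ is a positive multiple of Lebesgue measure on tuples outside $B_R$. Continuity then gives (B.2) for all such tuples.

Under Assumption 3(b), let $\Omega$ be the set of tuples of distinct points outside $B_R$. It is open and, in the plane, connected. We claim that $F_b$ and $G_b$ are real analytic on $\Omega$.

Let $\boldsymbol\xi$ be an orthonormal basis of the linear span of the variables $V(x)$ and $U_k(x)$, $x\in S$. For $\mathbf z\in\Omega$, the Gaussian vector $(\boldsymbol\xi,V(z_1),\dots,V(z_m))$ is nondegenerate. To see this, apply Lemma 1 to $S\cup\{z_1,\dots,z_m\}$ in a larger disc. For each $l$, it gives a variable $\nu V$ that is correlated with $V(z_l)$ and with no other coordinate. So no linear relation can involve $V(z_l)$.

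The covariance matrix of this vector is analytic in $\mathbf z\in\Omega$. The integral of a fixed bounded function against a nondegenerate centered Gaussian density is analytic in the covariance matrix. Both $F_b$ and $G_b$ are such integrals, which proves the claim. The same holds in the second model.

Since $\epsilon_R=0$, (B.2) now consists of equalities between analytic functions. By Assumption 3(b), they hold on a set of positive Lebesgue measure. They therefore hold on $\Omega$, and by continuity on all tuples outside $B_R$.

*Step 3: exponential weights.* Fix $z_1,\dots,z_k$ outside $B_R$, and let $p=(\sigma\{V(z_l)\})_{l\le k}$. Apply (B.2) to the tuple in which each $z_l$ is repeated $m$ times. Let $f\ge0$ be continuous on $[0,1]^k$. Multiply (B.2) by $f$ evaluated at the $k$ block means of $b$, and sum over $b$. This produces the Bernstein polynomials of $f$ at $p$, which converge uniformly as $m\to\infty$. Thus

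$$Ef(p)=E'f(p'),\qquad\big|E\{H^Rf(p)\mid S\}-E'\{H'^Rf(p')\mid S\}\big|\le\epsilon_R\,Ef(p).$$

So $p$ and $p'$ have the same law. Since $\sigma(v)$ is the $\Phi(v)$-quantile of $p_1$, we get $\sigma=\sigma'$. Taking $k=2$ then gives $C_0=C_0'$.

The second relation is an inequality between finite measures, so it extends to all nonnegative Borel $f$ with $Ef(p)<\infty$. Take $f(p)=\exp\{\sum_l\lambda_l\sigma^{-1}(p_l)\}$ and divide by $Ef(p)$. ∎

**Proof of Theorem 1.** By Lemma B.1, the payoffs $J_{\nu_0}$ of the two models differ by at most $3\epsilon_R$. So do the values of the two games. Thus, for almost every $S$,

$$|\psi(\nu_0)-\psi'(\nu_0)|\le3\epsilon_R\quad\text{for every tilt }\nu_0. \tag{B.3}$$

Take $\nu_0=0$ and average over $S$. Replacing $Y^R(\mathbf a)$ by $Y_0(\mathbf a)$ gives

$$|E\{\varphi Y_0(\mathbf a)\}-E'\{\varphi Y_0'(\mathbf a)\}|\le4\epsilon_R.$$

Let $R\to\infty$ with $\varphi$ fixed. The measures $G\mapsto E[Y_0(\mathbf a)I\{(\mathcal X,\mathbf L)\in G\}]$ of the two models then agree on local events, and hence on all events. This identifies $E\{Y_0(\mathbf a)\mid\mathcal X,\mathbf L\}$.

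For a program $\pi$, let $\mathbf A^{*k}$ keep the first $k$ coordinates of $\mathbf A^*$ and set the others to zero. By Assumption 1 and dominated convergence,

$$\overline Y(\pi)=\lim_{k\to\infty}\sum_{\mathbf a}E\big\{\pi(\mathbf A^{*k}=\mathbf a\mid\mathcal X,\mathbf L)\,Y_0(\mathbf a)\big\}. \tag{B.4}$$

Each sum has $2^k$ terms, and each term is identified. ∎

**Proof of Theorem 3.** Let the first model satisfy Assumption 4. Let $\mathcal V$ be the span of $C_0=C_0'$ and of all the $C_k$ and $C_k'$. Let $\mathcal N'$ be the subspace spanned by $\mathcal V_c$ and $C_1',\dots,C'_{q'}$.

We claim that $C_1,\dots,C_q\in\mathcal N'$. If not, some linear functional $\lambda$ vanishes on $\mathcal N'$ and has $b=(\lambda(C_k))_{k=1}^q\ne0$. Take $s$, $\mathbf a$ and $\varphi$ as in Assumption 4. Apply Lemma A.3 with $s\lambda$ at $x_0$ and the zero functional elsewhere. This gives a tilt $\kappa$ with $u'_\kappa=0$ on $S$, while $u_\kappa$ equals $sb$ at $x_0$ and zero on the rest of $S$.

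Then $\psi'(\kappa)=\psi'(0)$, so (B.3) gives $|\psi(\kappa)-\psi(0)|\le6\epsilon_R$. Average over $S$ and let $R\to\infty$. It follows that adding $sb$ to $U(x_0)$ does not change $E\{\varphi Y_0(\mathbf a)\}$. This contradiction proves the claim.

Now let $\mathbf a$ and $\varphi$ be arbitrary. Assumption 2 for the second model says that $C_0\notin\mathcal N'$. By the claim and Lemma A.3, for every $t\in\mathbb R^S$ a single tilt has $t_\nu=t$ and $u_\nu=u'_\nu=0$ on $S$. For this tilt,

$$\underline\psi(\nu)=E\big[\varphi\,Y^R(\mathbf a)\,I\{I(D_j\le t_j)=a_j\text{ for all }x_j\in S\}\mid S\big],$$

and likewise in the second model. By Lemma B.1, the two expressions differ by at most $\epsilon_R$.

Fix $k$. For $j\ge k$, send $t_j$ to $+\infty$ if $a_j=1$ and to $-\infty$ if $a_j=0$. Then average over $S$ and let $R\to\infty$. The two models therefore agree on

$$E\big[\varphi\,Y_0(\mathbf a)\,I\{I(D_j\le t_j)=a_j\text{ for all }j<k\}\big].$$

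For fixed $\mathbf a$, the events in this display, intersected with local events, form a generating class that is closed under intersection and contains the whole space. So the measures $G\mapsto E[Y_0(\mathbf a)I\{(\mathcal X,\mathbf L,\mathbf D)\in G\}]$ agree. Formula (B.4), with $\mathbf D$ added to the arguments of $\pi$, completes the proof. ∎

### C Proofs of the results on the assumptions

**Proof of Proposition 1.** Under the hypothesis, $A_j$ is a function of $(U(x_j),\varepsilon_j)$. Fix $c\in[0,1]$. Let $\widetilde Y_i(\mathbf a)=Y_i(\mathbf a)$ if $\mathbf a$ agrees with $\mathbf A$ within distance $R$ of $x_i$, and let $\widetilde Y_i(\mathbf a)=c$ otherwise. These outcomes have the form (2.2), have range at most $R$, and produce the same data. Their mean is $E\{Y_0I(\mathbf A_S=\mathbf a_S)\}+cP(\mathbf A_S\ne\mathbf a_S)$. ∎

**Proof of Corollary 1.** Let $K_r$ be the covariance of $Z_r$. Then

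$$C_0-\sum_kc_kC_k=\sum_r\beta_r\,(\beta-B^Tc)_r\,K_r.$$

A Matérn covariance with smoothness $v$ and decay rate $h$ is asymptotic to a positive multiple of $|z|^{v-1/2}e^{-h|z|}$. In any nontrivial combination of the $K_r$, one term therefore dominates at infinity. So the displayed function has bounded support exactly when $\beta=B^Tc$, that is, when $V=c^TU$. ∎

**Proof of Proposition 2.** Call a unit at $x$ *central* if $[x-5,x+5]$ contains exactly two other units, one in $[x-2,x-1]$ and one in $[x+1,x+2]$. Distinct central units belong to disjoint triples.

The field $V$ is Markov. Given $\mathcal X$ and the values of $V$ at the noncentral units, its values at the central units are therefore independent. Each is $N(w,s^2)$ with $w=b_-v_-+b_+v_+$, where $v_-$ and $v_+$ are the values at the two neighbors. The numbers $b_-$, $b_+$ and $s$ depend only on the two gaps, and lie in a compact subset of $(0,\infty)$.

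Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$k(w)=\frac{E[I(T\le0)\,\Phi\{(T-w)/s\}]}{E[\Phi\{(T-w)/s\}]},$$

$$G(v_-,v_+,t)=\chi(v_-)\chi(v_+)\{I(t\le0)-k(b_-v_-+b_+v_+)\},$$

$$h(v_-,v_+,t)=\frac{1}{\dot\sigma(v_-)\dot\sigma(v_+)}\,\frac{\partial^2G}{\partial v_-\,\partial v_+}(v_-,v_+,t),$$

where $\dot\sigma$ is the logistic density.

We check that $h$ is bounded, uniformly in the gaps. For $w\ge0$, the numerator of $k$ and its first two derivatives are $O(e^{-cw^2})$ for some $c>0$. The denominator is at least $e^{-w}/4$ and has bounded derivatives. So $k$ and its first two derivatives have Gaussian decay as $w\to\infty$. The mixed derivative of $G$ vanishes unless $v_-,v_+\ge0$, and there it has Gaussian decay in $v_-+v_+$. Since $\dot\sigma(v)\ge e^{-v}/4$ for $v\ge0$, the function $h$ is bounded.

In the first model, all potential outcomes are fair coins, independent across units. The second model differs only for a central unit whose triple receives the allocation $(1,0,1)$. Its success probability is then $1/2+\epsilon h(T_-,T_+,T)$, where $T_-$, $T_+$ and $T$ are the thresholds of the two neighbors and the unit, and $\epsilon>0$ is small.

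By construction, $E\{h(T_-,T_+,t)I(T_-\le v_-,T_+\le v_+)\}=G(v_-,v_+,t)$. The definition of $k$ then gives

$$E\big[h\,I\{\text{the triple selects }(1,0,1)\}\mid\mathcal X,v_-,v_+\big]=E\big[G(v_-,v_+,T)\,\Phi\{(T-w)/s\}\big]=0.$$

The triples are conditionally independent. So in the second model, too, the observed outcomes are independent fair coins given all locations and treatments. The two observed laws coincide.

Letting $v_-,v_+\to\infty$ shows that $E(h)=P(T\le0)=1/2$. Hence $\overline Y(0;\alpha)$ equals $1/2$ in the first model and $1/2+\epsilon\alpha^2P(x_0\text{ is central})/2$ in the second. ∎

### D Proofs of the estimation results

**Proof of Theorem 4.** *The limit in $N$.* Fix a tilt $\nu$ and one of the bounded variables $H$ used in $\widehat J$. By the spatial ergodic theorem (Daley and Vere-Jones, 2008, §12.2 and §13.4), almost surely

$$\widehat E_\nu(H)\to\frac{E(Hw^M\mid\text{eligible})}{E(w^M\mid\text{eligible})},\qquad w^M=\exp\Big(\sum_l\lambda_lV_l^M\Big).$$

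Here $V_l^M=\Phi^{-1}\{F_M(\widehat p_l)\}$, where $\widehat p_l$ is the treated fraction in the $l$th disc and $F_M$ is its mid-distribution function given eligibility.

*The limit in $M$.* For large $M$, the discs are disjoint from each other and from $B_R$. Eligibility is then independent of $S$, the fields and the unit characteristics. Given eligibility, the locations in each disc are i.i.d. uniform. Since $\eta(R)=0$, we may replace $Y_0$ by $Y^R(\mathbf a)$ in $H$.

Mean-square continuity and the law of large numbers give $\widehat p_l-\sigma\{V(z_l)\}\to0$ in probability. The limit has the continuous distribution function $\Phi\circ\sigma^{-1}$, so $F_M$ converges to it uniformly. Therefore $V_l^M-V(z_l)\to0$ in probability.

A mid-distribution transform falls below $u$ with probability at most $2u$, and above $1-u$ with probability at most $2u$. So the $V_l^M$ have uniformly Gaussian tails, and $w^M$ is uniformly integrable. It follows that

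$$\lim_M\lim_N\widehat J(\nu_k,\nu_l)=E\big[J\{\nu_k(S),\nu_l(S)\}\big].$$

*The limit in $K$.* Fix $\epsilon>0$. For each $S$, choose $s\nu^*$ in (B.1), with $\nu_0=0$ and $d_s<\epsilon$. Choose a rational tilt $\widetilde\nu$ such that $(\widetilde\nu-s\nu^*)V$ has standard deviation below $\epsilon$.

For every $\kappa$, the Kullback–Leibler divergence between $P_{\widetilde\nu+\kappa}$ and $P_{s\nu^*+\kappa}$ is below $\epsilon^2/2$. By Pinsker's inequality, their total variation distance is below $\epsilon/2$. So, for all rational $\kappa$,

$$J(\widetilde\nu,\kappa)\ge\psi(0)-2\epsilon,\qquad J(\kappa,\widetilde\nu)\le\psi(0)+2\epsilon.$$

The first rational tilt with this property is a measurable function of $S$ with countably many values. It therefore agrees with some rule $\nu_{k_0}$ outside an event of probability $\epsilon$. We always have $|J-\psi(0)|\le2$, and $E\{\psi(0)\}=\psi^*$. Hence, for $K\ge k_0$, the limiting max–min is within $4\epsilon$ of $\psi^*$. ∎

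**Proof of Proposition 3.** Let $s=\sqrt{2\log n}$. Compare $Y_i(\mathbf a)=0$ with $Y_i(\mathbf a)=a_iI(T_i>s)$. Their direct effects differ by $\Delta=1-\sigma(s)\ge e^{-s}/2$. The two data sets coincide unless some unit in the window has $V(x_i)>s$, which has probability at most $ne^{-s^2/2}/2=1/2$. The two mean absolute errors therefore sum to at least $\Delta/2$, so one of them is at least $e^{-s}/8$. ∎
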